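# A Short Convergence Proof for Zeroth-Order Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** ZO-AdaFL combines local zeroth-order steps with an AMSGrad step at the server. Xie et al. state that, for non-convex losses, it approaches a neighborhood of stationarity at rate $O(1/T)$, where $T$ is the number of rounds. We give a short, self-contained proof of this result. The proof follows a companion sequence that has no momentum and uses the preconditioner of the preceding round. One identity keeps this sequence uniformly close to the true iterates, and the usual descent argument for biased stochastic gradients then applies. The published inequality is false as printed, so we prove it in corrected form, with the published constants and with two error terms removed. This form requires a repaired step-size condition, whereas convergence to a neighborhood at rate $O(1/T)$ holds under the printed hypotheses. Counterexamples show that the corrections cannot be omitted.

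**Keywords:** AMSGrad; convergence rate; federated learning; perturbed iterates; zeroth-order optimization

**MSC:** 68W40

## 1. Introduction

In federated learning (FL), clients train a common model by taking several steps on their own data and sending the resulting displacements to a server [1]. When only loss values can be queried, these steps must use finite differences. Xie et al. [2] proposed ZO-AdaFL for this setting. Its clients use a two-point gradient estimator, and its server applies AMSGrad [3] to their mean displacement.

The main theorem of [2] bounds the squared gradient of the smoothed loss by an $O(1/T)$ term plus a constant. The difficulty is that the server step contains old updates, through momentum, and is scaled by a preconditioner correlated with the current update. The argument in [2] treats these effects separately. It extrapolates the iterates, splits the descent term repeatedly, and replaces the preconditioner by a surrogate. The resulting errors are estimated with five lemmas imported from [4–6].

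This paper treats both effects at once, as a bounded displacement of the iterate. The contributions are as follows:

- We show that the server stays uniformly close to a sequence with neither momentum nor a correlated preconditioner. This removes the need for a surrogate-error estimate, a variance bound for the aggregated update, and a bound on the ratio of the two moment estimates.
- We prove the convergence theorem from this fact and an elementary estimate of the local steps. No lemma from the optimization literature is assumed.
- We identify the corrections that the printed inequality requires and give a counterexample for each.

Section 2 discusses earlier proofs, and Section 3 recalls the algorithm. Section 4 states the results, whose complete proofs are in Appendices A–C. Section 5 contains the counterexamples, which the proofs do not use, and Section 6 concludes. Table 1 collects the notation.

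**Table 1.** Notation.

| Notation | Definition |
|---|---|
| $m,\ d$ | Number of clients and dimension. |
| $K,\ T$ | Numbers of local steps and of rounds. |
| $\eta_l,\ \alpha,\ \mu$ | Local step size, server step size, and smoothing radius. |
| $\lambda,\ q$ | $\lambda=\eta_lK$ and $q=\lambda L\sqrt d$, where $L$ is the smoothness constant. |
| $\mathbb E_t$ | Expectation conditional on everything before round $t$. |

Norms are Euclidean unless marked otherwise. Products, powers, and maxima of vectors are coordinatewise, and $x^{(j)}$ is the $j$-th coordinate of $\mathbf x$.

## 2. Related Work

### 2.1. SGD and Adaptive Gradient Methods

The standard non-convex analyses of AMSGrad [7,8] remove momentum through the points $\mathbf x_t+\frac{\beta_1}{1-\beta_1}(\mathbf x_t-\mathbf x_{t-1})$. They then telescope the changes of the preconditioner inside the descent inequality.

The closest simplification is due to Alacaoglu et al. [9], who write each gradient in terms of two consecutive momenta. We use the same substitution. Their non-convex bound retains a separate preconditioner term and requires a moment-ratio estimate with $\beta_1^2<\beta_2$. Défossez et al. [10] give a simple proof for Adam without momentum and a longer one with momentum. The short proof of Guo et al. [11] takes $\beta_1$ close to one, depending on the target accuracy. These three works do not treat local steps.

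Analyzing a nearby virtual sequence is the perturbed-iterate method of Mania et al. [12]. Delaying the preconditioner appears in [13,14] as a modification of the algorithm. We put the delay in the virtual sequence and leave the algorithm unchanged. We are not aware of an earlier use of this combination.

### 2.2. Federated Learning

Bounding the drift of the local models is a standard part of the analysis of local stochastic gradient descent (SGD) [15]. Reddi et al. [16] analyzed adaptive servers without momentum. Wang et al. [6] included momentum, and their argument is the model for [2]. Fang et al. [5] proved a drift bound for zeroth-order clients, of which our Lemma 3 is a variant. The recent analysis [17] concerns a different algorithm with a scalar adaptive step size.

### 2.3. Zeroth-Order Optimization

The spherical estimator is unbiased for the gradient of a smoothed loss [18]. Its second moment is usually bounded in terms of the original gradient [19]. We bound it in terms of the smoothed gradient by projecting onto linear functions on the sphere, a device also used in [20]. Chen et al. [4] analyzed centralized AMSGrad with this estimator.

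## 3. Zeroth-Order Adaptive Federated Optimization

### 3.1. Problem Formulation

The objective is

$$
f(\mathbf x)=\frac1m\sum_{i=1}^m f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf x;\xi),\qquad \mathbf x\in\mathbb R^d .
$$

For a function $F$, let $F_\mu(\mathbf x)=\mathbb E\,F(\mathbf x+\mu\mathbf w)$, where $\mathbf w$ is uniform in the unit ball. Write $f^i_\mu=(f_i)_\mu$. As in [2], the initial gap $D=f_\mu(\mathbf x_1)-\inf f_\mu$ is taken to be finite. We bound

$$
\Gamma_T=\frac1T\sum_{t=1}^T\mathbb E\|\mathbf g_t\|^2,\qquad \mathbf g_t=\nabla f_\mu(\mathbf x_t),
$$

and hence also $\min_{t\le T}\mathbb E\|\mathbf g_t\|^2$.

### 3.2. ZO-AdaFL Algorithm

As in the analysis of [2], all clients participate and the parameters are constant. Fix $\eta_l,\alpha,\mu,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Start from $\mathbf x_1$ and $\mathbf m_0=\mathbf v_0=\hat{\mathbf v}_0=\mathbf 0$.

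**Local Model Update:** In round $t$, client $i$ sets $\mathbf x^i_{t,0}=\mathbf x_t$. For $0\le k<K$, it computes

$$
\hat{\mathbf g}^i_{t,k}=\frac d\mu\big[F_i(\mathbf x^i_{t,k}+\mu\mathbf u;\xi)-F_i(\mathbf x^i_{t,k};\xi)\big]\mathbf u,
\qquad
\mathbf x^i_{t,k+1}=\mathbf x^i_{t,k}-\eta_l\hat{\mathbf g}^i_{t,k}.
$$

Here $\xi\sim\mathcal D_i$, and $\mathbf u$ is uniform on the unit sphere. At each step they are independent of each other and of the past. Clients may share the direction $\mathbf u$.

**Global Model Update:** The server forms $\Delta_t=\frac1m\sum_i(\mathbf x^i_{t,K}-\mathbf x_t)$ and sets

$$
\begin{gathered}
\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\Delta_t,\qquad
\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\Delta_t^2,\\
\hat{\mathbf v}_t=\max(\hat{\mathbf v}_{t-1},\mathbf v_t),\qquad
\mathbf h_t=(\hat{\mathbf v}_t+\epsilon)^{-1/2},\qquad
\mathbf x_{t+1}=\mathbf x_t+\alpha\,\mathbf h_t\mathbf m_t .
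\end{gathered}
$$

## 4. Convergence Analysis

We use the four assumptions of [2]. Smoothness refers to the sample losses, as in [5], whose drift lemma is used in [2].

**Assumption 1** (Smoothness). *Every $F_i(\cdot\,;\xi)$ has an $L$-Lipschitz gradient.*

**Assumption 2** (Bounded Gradient). *For all $i,\mathbf x,\xi$, we have $\|\nabla F_i(\mathbf x;\xi)\|\le G_{zo}$.*

**Assumption 3** (Unbiasedness). *For all $i,\mathbf x$, we have $\mathbb E_\xi\nabla F_i(\mathbf x;\xi)=\nabla f_i(\mathbf x)$.*

**Assumption 4** (Bounded Variance). *For all $i,\mathbf x$,*

$$
\mathbb E_\xi\|\nabla F_i(\mathbf x;\xi)-\nabla f_i(\mathbf x)\|^2\le\sigma_l^2,\qquad
\frac1m\sum_{j=1}^m\|\nabla f_j(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_h^2 .
$$

By Jensen's inequality, the smoothed losses satisfy these assumptions with the same constants.

Let $G$ be any almost sure bound on $\|\hat{\mathbf g}^i_{t,k}\|_\infty$. By Assumption 2, $G=dG_{zo}$ is always admissible. Put

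$$
R=\sqrt{\lambda^2G^2+\epsilon},\qquad S=\alpha\lambda G\sqrt{d/\epsilon},\qquad \sigma^2=\sigma_l^2+\sigma_h^2+\tfrac14dL^2\mu^2 .
$$

Each coordinate of $\Delta_t$ is at most $\lambda G$ in absolute value. The same then holds for $\mathbf m_t$ and $\sqrt{\hat{\mathbf v}_t}$, so that coordinatewise

$$
\epsilon^{-1/2}=\mathbf h_0\ge\mathbf h_1\ge\mathbf h_2\ge\dots\ge 1/R. \tag{1}
$$

Define the companion sequence by

$$
\mathbf y_1=\mathbf x_1,\qquad \mathbf y_{t+1}=\mathbf y_t+\alpha\,\mathbf h_{t-1}\Delta_t. \tag{2}
$$

It has no momentum, and its preconditioner is known before round $t$.

**Lemma 1.** *Under Assumption 2, almost surely and for every $t$,*

$$
\|\mathbf y_{t+1}-\mathbf y_t\|\le S,\qquad \|\mathbf y_t-\mathbf x_t\|\le \frac{S}{1-\beta_1}.
$$

**Proof.** See Appendix A. $\square$

**Lemma 2.** *Let $F$ have an $L$-Lipschitz gradient, let $\mathbf u$ be uniform on the unit sphere, and put $\hat{\mathbf g}=\frac d\mu[F(\mathbf x+\mu\mathbf u)-F(\mathbf x)]\mathbf u$. Then*

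$$
\mathbb E\hat{\mathbf g}=\nabla F_\mu(\mathbf x),\qquad
\mathbb E\|\hat{\mathbf g}\|^2\le d\|\nabla F_\mu(\mathbf x)\|^2+\tfrac14d^2L^2\mu^2 .
$$

**Proof.** See Appendix B. $\square$

**Lemma 3.** *Under Assumptions 1–4, if $q\le1/3$, then*

$$
\mathbb E_t\Delta_t=-\lambda(\mathbf g_t+\mathbf e_t),\qquad\text{where}\quad
\|\mathbf e_t\|^2\le\tfrac9{16}\,q^2\big(\|\mathbf g_t\|^2+\sigma^2\big).
$$

**Proof.** See Appendix B. $\square$

The following constants are those of [2] (Theorem 1):

$$
\begin{gathered}
A=\sqrt2\,(3q^2-1),\qquad \rho=\sqrt{\beta_2\lambda^2G^2+\epsilon},\qquad
\Phi=\frac{\beta_1G_{zo}^2d}{(1-\beta_1)\sqrt\epsilon},\\
\psi_1=\frac{q^2(\sigma_l^2+3\sigma_h^2)}{\sqrt{2\epsilon}},\qquad
\psi_2=\frac{q^2dL^2\mu^2}{4\sqrt{2\epsilon}},\qquad
\psi_3=\frac{\sqrt{2(1-\beta_2)}\,G_{zo}\eta_l\sigma_l^2}{m\epsilon},\\
\psi_4=\frac{\alpha dL(4+5\beta_1^2)}{2\lambda(1+\beta_1)(1-\beta_2)(1-\gamma)} .
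\end{gathered}
$$

The parameter $\gamma<1$ is not defined in [2]. We allow any $\gamma\in[\beta_1^2,1)$, which covers the usual conventions $\beta_1/\beta_2$ and $\beta_1^2/\beta_2$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\eta_l\le\frac1{3KL\sqrt d}$.*

*(i) For every $T\ge1$,*

$$
\Gamma_T\le\frac{5R}4\left[\frac{D}{\alpha\lambda T}+\frac{q^2(G_{zo}^2+\sigma^2)}{\sqrt{2\epsilon}}+\frac{3\alpha\lambda dLG^2}{2(1-\beta_1)\epsilon}\right]. \tag{3}
$$

*(ii) If $\lambda=\eta_lK$ also satisfies*

$$
4(1-\beta_2)\lambda^2G^2\le\epsilon\qquad\text{and}\qquad\beta_2\lambda^2G^2\le8\epsilon, \tag{4}
$$

*then, for every $T\ge1$,*

$$
\Gamma_T\le\frac{2\rho}{|A|}\left[\frac D{\alpha\lambda T}+\psi_1+\psi_2+\psi_4\right]. \tag{5}
$$

**Proof of Theorem 1.** See Appendix C. $\square$

**Remark 1** (The published bound). With $\epsilon$ under the root, as in its Equation (A21), the bound printed in [2] is

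$$
2\rho\left[\frac D{AT}+\frac\Phi T-\frac{\psi_1+\psi_2+\psi_3-\psi_4}{A}\right]. \tag{6}
$$

Its stated step-size conditions are

$$
q\le\tfrac13,\qquad 2\sqrt{2(1-\beta_2)}\,K\alpha\eta_l^2G_{zo}\le\epsilon. \tag{7}
$$

These force $A<0$, and (6) can be negative. Making every error term positive, and restoring the factor $\alpha\lambda$ lost between Equations (A21) and (A22) of [2], gives

$$
\mathcal B=2\rho\left[\frac D{|A|\alpha\lambda T}+\frac\Phi T+\frac{\psi_1+\psi_2+\psi_3+\psi_4}{|A|}\right]. \tag{8}
$$

Inequality (5) is the bound $\Gamma_T\le\mathcal B$ with $\Phi$ and $\psi_3$ deleted.

**Remark 2** (The step size). The second condition in (7) is presented in [2] as a rearrangement of the inequality used in its Appendix C. That inequality actually rearranges to

$$
2\lambda\sqrt{1-\beta_2}\,G_{zo}\sqrt{\beta_2K^2G^2+\epsilon}\le\epsilon. \tag{9}
$$

Equation (A17) of [2] treats $G_{zo}$ as a bound on the estimator, that is, as $G$. Under this reading, (9) implies the first half of (4). The second half is an additional hypothesis, and Section 5.3 shows that $\Gamma_T\le\mathcal B$ fails without it.

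**Remark 3** (The rate). Part (i) gives convergence to a neighborhood at rate $O(1/T)$ under the first printed condition alone. Taking $\lambda=T^{-1/2}$, with the other parameters fixed, gives $\Gamma_T=O(T^{-1/2})$. Bounds for the original loss follow from $\|\nabla f-\nabla f_\mu\|\le L\mu$.

## 5. Counterexamples

This section justifies the differences between Theorem 1(ii) and the printed statement. The constructions use one client, a deterministic loss, and $\beta_1=\gamma=\sigma_l=\sigma_h=0$. Thus $\Phi=\psi_1=\psi_3=0$. Their lower bounds hold for every $t\le T$, so they apply to the minimum over $t$ as well as to $\Gamma_T$.

Let $\chi_{c,\ell}$ be the $C^1$ function that vanishes on $[0,\infty)$ and has derivative $\max\{\ell s,-c\}$ at $s\le0$. It is nonnegative and $\ell$-smooth, with slope $-c$ on $(-\infty,-c/\ell]$.

### 5.1. The Signs, the Missing Factor, and the First Restriction

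Fix any problem and let $\eta_l\to0$. Conditions (7) eventually hold, while $A\to-\sqrt2$ and $\psi_4\to\infty$. Hence (6) tends to $-\infty$ and cannot bound a squared norm.

Next take $d=K=1$, $f(x)=\sin x$, $x_1=0$, and $L=G=G_{zo}=1$. Set $\eta_l=1/3$, $\mu=1/T$, and $\alpha=1/(4T)$, with $T\ge2$. If $\beta_2\le1/2$, each server step has length at most $\alpha/\sqrt{1-\beta_2}\le2\alpha$. Therefore $|x_t|\le1/2$ for $t\le T$. Since $f_\mu=\frac{\sin\mu}{\mu}f$, we get $\Gamma_T\ge1/2$.

- For $\beta_2=1/2$ and $\epsilon=1$, conditions (4) and (7) hold. Without the factor $\alpha\lambda$ in its first term, (8) would tend to zero as $T\to\infty$.
- For $\beta_2=\epsilon=1/T$, conditions (7) and the second half of (4) hold, but $\mathcal B=O(T^{-1/2})$. So the first half of (4) cannot be dropped.

### 5.2. The Meaning of $G$

The constant $G$ is not defined in [2]. It cannot be taken to be merely a bound on the true gradients.

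Let $K=\eta_l=\alpha=\mu=G_{zo}=1$, $\beta_2=1/2$, $\epsilon=4$, $L=d^{-2}$, and $\mathbf x_1=\mathbf 0$, with $d$ large. Take

$$
f(\mathbf x)=\chi_{1,L}\big(x^{(1)}-3T/d-1/L\big).
$$

With $G$ replaced by $G_{zo}$, conditions (4) and (7) hold, and $\limsup_{T\to\infty}\mathcal B=O(1/d)$.

For the linear loss $-x^{(1)}$, the variables $\Delta_t^{(1)}=d(u^{(1)})^2$ are independent, identically distributed, and nonnegative. Their mean is one, and their support contains $d$. Almost surely, $\hat v_t^{(1)}\ge d^2/4$ eventually, so the strong law gives $\limsup_T x_T^{(1)}/T\le2/d$.

With probability tending to one, the run on $f$ therefore stays at distance more than $\mu$ inside the region where $f$ is affine. Thus $\Gamma_T\to1$, which exceeds the bound for large $d$.

### 5.3. The Second Restriction

An ill-conditioned preconditioner can turn a small local bias into a permanent obstruction. Let $d=2$, $\epsilon=1$, and $\eta_l=1/K$. Put

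$$
\theta=10^{-5},\qquad r=\sqrt{2\theta(1-\theta)},\qquad \omega=\frac{2\pi}{1-3\theta},\qquad M=\frac3{\theta^2}.
$$

For a constant $W$ chosen below, define

$$
f(a,b)=\chi_{M,1/20}(a)+\chi_{1,1/20}(a+\theta b-W-20)+\frac r\omega\cos\big(\omega(a+b)\big).
$$

This function is bounded below, and we may take $L=1/5$ and $G=G_{zo}=2(M+2)$. Set $1-\beta_2=1/(16G^2)$. For $\alpha\le1$, conditions (7) and the first half of (4) hold.

On the half-plane $a+\theta b\le W$, the gradient flow of $f$ is

$$
\dot a=-\chi_{M,1/20}'(a)+1+r\sin\big(\omega(a+b)\big),\qquad
\dot b=\theta+r\sin\big(\omega(a+b)\big). \tag{10}
$$

**An ideal run.** Start at $(-23M,0)$, and let $\Delta_t$ be the time-one displacement from $\mathbf x_t$ under (10), regarded as a system on the whole plane. Then

$$
\tfrac12\le\Delta_t^{(1)}\le M+2,\qquad |\Delta_t^{(2)}|\le1,\qquad h_t^{(1)}\ge\tfrac1{M+3},\qquad h_t^{(2)}\ge\tfrac1{\sqrt2}.
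$$

Fix $n$ with $\beta_2^n\le3/4$. For small $\alpha$, the flows of the first $n$ rounds stay in $a\le-20M$, where $\dot a\ge M$. Hence $h_t^{(1)}\le2/M$ for all $t\ge n$.

Each server step increases $a$ by at least $\alpha/(2M+6)$ and has length at most $\alpha(M+3)$. The run therefore enters $a\ge0$, and stays there, after traveling a distance bounded independently of $\alpha$.

In that region, $p=a+b$ satisfies $\dot p=1+\theta+2r\sin\omega p$. It advances by one period, $2\pi/\omega=1-3\theta$, in time

$$
\frac{2\pi}{\omega\sqrt{(1+\theta)^2-4r^2}}=1 .
$$

Since $\dot a-\dot b=1-\theta$, it follows that $\Delta_t=(1-2\theta,-\theta)$. Each further server step changes $a+\theta b$ by at most

$$
\alpha\big(2/M-\theta^2/\sqrt2\big)<0 .
$$

We can thus fix $W$, independently of $\alpha$ and $T$, so that all iterates and flows stay in $a+\theta b<W$. There (10) is the gradient flow of $f$, and $\|\nabla f\|\ge1/2$.

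**The actual run.** The local loop is the Euler scheme for the gradient flow of $f$ with step $1/K$. By Lemma 2, it is perturbed by a bias of norm at most $L\mu$ and by martingale differences with second moment at most $G^2$. The accumulated perturbation at any step has mean norm at most $L\mu+G/\sqrt K$. The discrete Grönwall inequality gives a mean endpoint error $O(\mu+K^{-1/2})$, uniformly in the starting point.

The server update is continuous. For fixed $\alpha$ and $T$, the first $T$ iterates therefore converge in probability to the ideal ones as $K\to\infty$ and $\mu\to0$. Consequently,

$$
\liminf\Gamma_T\ge\tfrac14,\qquad\limsup\mathcal B=O\big(\alpha+1/(\alpha T)\big).
$$

Choosing $\alpha$ small and then $T$ large gives $\Gamma_T>\mathcal B$ for large $K$ and small $\mu$.

Imposing (9) does not help. Multiply $f$, $L$, $G$, and $G_{zo}$ by $c=1/(KG)$, and divide $\eta_l$ by $c$. The iterates are unchanged, and both $\Gamma_T$ and $\mathcal B$ are multiplied by $c^2$. The rescaled example satisfies (9), and it still satisfies (7) for small $\alpha$.

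## 6. Conclusions and Future Work

Momentum and the correlation of the preconditioner together displace the iterates of ZO-AdaFL by a uniformly bounded amount. This reduces the convergence theorem to a descent estimate for biased SGD and removes two terms from the corrected bound. We have not optimized the numerical constants in (4). Lemma 1 uses only bounded updates and a monotone preconditioner, so it may also shorten analyses with partial participation or compressed messages.

## Appendix A

**Proof of Lemma 1.** The first bound follows from (1), (2), and $\|\Delta_t\|_\infty\le\lambda G$.

For the second, the relation $(1-\beta_1)\Delta_s=\mathbf m_s-\beta_1\mathbf m_{s-1}$ gives

$$
(1-\beta_1)(\mathbf h_{s-1}\Delta_s-\mathbf h_s\mathbf m_s)
=(\mathbf h_{s-1}-\mathbf h_s)\mathbf m_s+\beta_1(\mathbf h_s\mathbf m_s-\mathbf h_{s-1}\mathbf m_{s-1}).
$$

Summing over $s\le t$ yields

$$
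\frac{1-\beta_1}{\alpha}(\mathbf y_{t+1}-\mathbf x_{t+1})
=\sum_{s=1}^t(\mathbf h_{s-1}-\mathbf h_s)\mathbf m_s+\beta_1\mathbf h_t\mathbf m_t .
$$

By (1), the weights on the momenta are nonnegative and sum to at most $\epsilon^{-1/2}$ in each coordinate. Every coordinate of the right side is therefore at most $\lambda G/\sqrt\epsilon$ in absolute value. $\square$

## Appendix B

**Proof of Lemma 2.** Put $\phi=[F(\mathbf x+\mu\mathbf u)-F(\mathbf x)]/\mu$, $\mathbf a=\nabla F_\mu(\mathbf x)$, and $\mathbf b=\nabla F(\mathbf x)$. A ball of radius $\mu$ has surface-to-volume ratio $d/\mu$. The divergence theorem and $\mathbb E\mathbf u=\mathbf 0$ thus give

$$
\mathbf a=\tfrac d\mu\,\mathbb E[F(\mathbf x+\mu\mathbf u)\mathbf u]=d\,\mathbb E[\phi\mathbf u]=\mathbb E\hat{\mathbf g}.
$$

Smoothness gives $|\phi-\langle\mathbf b,\mathbf u\rangle|\le L\mu/2$. Since $\mathbb E\,\mathbf u\mathbf u^{\mathsf T}=\mathbf I/d$,

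$$
\frac{L^2\mu^2}4\ge\mathbb E\big(\phi-\langle\mathbf b,\mathbf u\rangle\big)^2
=\mathbb E\phi^2+\frac{\|\mathbf b-\mathbf a\|^2-\|\mathbf a\|^2}d
\ge\mathbb E\phi^2-\frac{\|\mathbf a\|^2}d .
$$

Multiply by $d^2$ and use $\|\hat{\mathbf g}\|^2=d^2\phi^2$. $\square$

**Proof of Lemma 3.** For random vectors indexed by the clients, use the $L^2$ norm $\|\mathbf z^i\|_*=\big(\frac1m\sum_i\mathbb E_t\|\mathbf z^i\|^2\big)^{1/2}$. Put

$$
\delta_k=L\|\mathbf x^i_{t,k}-\mathbf x_t\|_*,\qquad N=\sqrt{\|\mathbf g_t\|^2+\sigma^2}.
$$

Assumptions 1 and 4 give $\|\nabla f^i_\mu(\mathbf x^i_{t,k})\|_*\le\sqrt{\|\mathbf g_t\|^2+\sigma_h^2}+\delta_k$. Apply Lemma 2 to each sample loss, and average over the sample using Assumptions 3 and 4:

$$
\|\hat{\mathbf g}^i_{t,k}\|_*^2\le d\Big(\|\nabla f^i_\mu(\mathbf x^i_{t,k})\|_*^2+\sigma_l^2+\tfrac14dL^2\mu^2\Big)\le d\,(N+\delta_k)^2 .
$$

Hence $\delta_0=0$ and $\delta_{k+1}\le\delta_k+\frac qK(N+\delta_k)$. As $q\le1/3$, induction gives $\delta_k\le\frac{3qk}{2K}N\le\frac N2$ for $k\le K$.

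By the unbiasedness in Lemma 2, $\mathbb E_t\Delta_t=-\lambda(\mathbf g_t+\mathbf e_t)$ with

$$
\mathbf e_t=\frac1{mK}\sum_{i=1}^m\sum_{k=0}^{K-1}\mathbb E_t\big[\nabla f^i_\mu(\mathbf x^i_{t,k})-\nabla f^i_\mu(\mathbf x_t)\big].
$$

Therefore $\|\mathbf e_t\|\le\frac1K\sum_{k<K}\delta_k\le\frac34qN$. $\square$

## Appendix C

**Proof of Theorem 1.** Lemma 1 gives $\|\nabla f_\mu(\mathbf y_t)-\mathbf g_t\|\le LS/(1-\beta_1)$. By smoothness,

$$
\begin{aligned}
f_\mu(\mathbf y_{t+1})-f_\mu(\mathbf y_t)
&\le\langle\nabla f_\mu(\mathbf y_t),\mathbf y_{t+1}-\mathbf y_t\rangle+\frac{LS^2}2\\
&\le\alpha\langle\mathbf g_t,\mathbf h_{t-1}\Delta_t\rangle+\frac{3LS^2}{2(1-\beta_1)} .
\end{aligned}\tag{A1}
$$

Both $\mathbf g_t$ and $\mathbf h_{t-1}$ are known before round $t$. Apply $g(g+e)\ge\frac45g^2-\frac54e^2$ in each coordinate. Then (1), Lemma 3, and $\frac54\cdot\frac9{16}<\frac1{\sqrt2}$ give

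$$
-\frac1\lambda\mathbb E_t\langle\mathbf g_t,\mathbf h_{t-1}\Delta_t\rangle
=\langle\mathbf g_t,\mathbf h_{t-1}(\mathbf g_t+\mathbf e_t)\rangle
\ge\frac{4\|\mathbf g_t\|^2}{5R}-\frac{q^2(\|\mathbf g_t\|^2+\sigma^2)}{\sqrt{2\epsilon}} .
$$

Take expectations in (A1), sum over $t\le T$, and divide by $\alpha\lambda T$. Since $f_\mu(\mathbf y_1)-f_\mu(\mathbf y_{T+1})\le D$,

$$
\frac{4\Gamma_T}{5R}\le\frac D{\alpha\lambda T}+\frac{q^2(\Gamma_T+\sigma^2)}{\sqrt{2\epsilon}}+\frac{3\alpha\lambda dLG^2}{2(1-\beta_1)\epsilon}. \tag{A2}
$$

Using $\Gamma_T\le G_{zo}^2$ on the right proves (i).

For (ii), it remains to compare constants. Condition (4) gives $R^2\le\rho^2+\epsilon/4\le\frac54\rho^2$ and $\rho\le3\sqrt\epsilon$. Since $\frac8{5\sqrt5}>\frac1{\sqrt2}$,

$$
\frac4{5R}-\frac{q^2}{\sqrt{2\epsilon}}\ge\frac{1-3q^2}{\sqrt2\,\rho}=\frac{|A|}{2\rho}.
$$

Also $q^2\sigma^2/\sqrt{2\epsilon}\le\psi_1+\psi_2$. Finally, (4) and $(1+\beta_1)(1-\gamma)\le4(1-\beta_1)$ give

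$$
\frac{3\alpha\lambda dLG^2}{2(1-\beta_1)\epsilon}\le\frac{3\alpha dL}{8\lambda(1-\beta_1)(1-\beta_2)}\le\psi_4 .
$$

Substituting these three estimates into (A2) proves (5). $\square$
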